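\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bu}{\boldsymbol u}
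\newcommand{\bv}{\boldsymbol v}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bzero}{\boldsymbol 0_n}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\bI}{\boldsymbol I_n}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\llo}{\underline\lambda}
\newcommand{\lhi}{\overline\lambda}
\newcommand{\flow}{f_{\mathrm{low}}}

\title{A Random-subspace Method that Competes with Every Ellipsoid\\
in Nonconvex Derivative-free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ellipsoidal random-subspace method RETRO of Chen and Xie reaches an
$\epsilon$-stationary point in $\cO(\epsilon^{-2})$ expected iterations. The
constant in this bound grows polynomially with the eccentricity allowed for the
ellipsoid, so the bound shows no benefit from adapting the shape. We change the
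step and update rules and obtain a method that competes with every fixed
ellipsoid. Let $f:\R^n\to\R$ be bounded below with Lipschitz gradient. For
$\bW\succ0$, let $\tau$ bound the sum of the positive eigenvalues of
$\bW^{-1}\nabla^2f$. For every such $\bW$, and without knowing $\bW$, $\tau$, or
$\epsilon$, the method reaches an iterate with
$\|\nabla f\|_{\bW^{-1}}\le\epsilon$ in $\cO(\tau\epsilon^{-2})$ expected
function evaluations, plus a term that is independent of $\epsilon$, polynomial
in $n$, and polylogarithmic in the eigenvalues of $\tau\bW$. Up to an absolute
constant, the leading term is the best bound known for methods that are given
$\bW$. No convexity is assumed. With fixed eigenvalue bounds on the shape matrix,
we also prove an exponential tail bound, almost-sure convergence of the whole
gradient sequence to zero, and a linear rate under the Polyak--{\L}ojasiewicz
inequality.
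\end{abstract}

\noindent\textbf{Keywords} Derivative-free optimization $\cdot$ Random subspaces
$\cdot$ Variable metric methods $\cdot$ Worst-case complexity

\noindent\textbf{Mathematics Subject Classification} 90C56 $\cdot$ 65K05
$\cdot$ 90C26

\section{Introduction}
We study the problem
\[
  \min_{\bx\in\R^n}f(\bx),
\]
where $f$ is bounded below by $\flow$, has an $L$-Lipschitz gradient, and may be
nonconvex. Only values of $f$ are available. The cost of a derivative-free
optimization (DFO) method is the number of values it uses before reaching a point
with a small gradient.

Random subspaces keep the cost of each iteration low \cite{CR23,CHW24}. With ball
trust regions, they give $\|\nabla f\|\le\epsilon$ within $\cO(n\epsilon^{-2})$
evaluations \cite{CS25,CR26}, which is also the order attained by Gaussian finite
differences \cite{NS17} and by the three-point method \cite{BGR20}. The sharpest
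bound of this kind that we know is due to Peng, Tang, and Jia \cite{PTJ26},
following effective-rank analyses such as \cite{Mal23}. It is
$\cO(\tau(f(\bx_0)-\flow)\epsilon^{-2})$, where $\tau$ bounds the sum of the
positive Hessian eigenvalues on the initial sublevel set. All these bounds depend
on the coordinates in which the problem is posed.

Chen and Xie \cite{CX26} proposed RETRO, which replaces the ball by an ellipsoid
whose shape matrix $\bS_k$ is updated along the sampled subspaces. The eigenvalues
of $\bS_k$ are clipped to an interval $[\llo,\lhi]$. Their main theorem gives an
$\cO(\epsilon^{-2})$ expected iteration bound with an exponential tail, from which
they deduce $\liminf_k\|\nabla f(\bx_k)\|=0$ almost surely. However, the analysis
allows for the worst shape at every iteration. With the model and sampling
constants given there, the bound is at least
\[
  \chi\,nL\,(f(\bx_0)-\flow)\,\epsilon^{-2},\qquad\text{where }\chi:=\lhi/\llo.
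\]
Giving the ellipsoid more freedom therefore weakens the guarantee.

We show that a different update achieves the guarantee of the best shape. For
$\bW\succ0$, define
\[
  K_\epsilon(\bW):=\inf\{k\ge0:\nabla f(\bx_k)^\top\bW^{-1}\nabla f(\bx_k)\le\epsilon^2\}.
\]
Our method takes $\bx_0$ and an arbitrary number $r>0$ as inputs. Set
$V_0:=f(\bx_0)-\flow+r$. Theorem~\ref{thm:free} states that, for all $\bW\succ0$,
all $\epsilon>0$, and every upper bound $\tau>0$ on the sum of the positive
eigenvalues of $\bW^{-1}\nabla^2f$,
\begin{equation}\label{eq:main}
  \E[K_\epsilon(\bW)]\le C\,\frac{\tau V_0}{\epsilon^2}
  +C\log^2\frac{V_0}{r}+\tO(n^7\ell^9).
\end{equation}
Here $C$ is an absolute constant and
$\ell:=\log(4n)+\max_i|\log\lambda_i(\tau\bW/n)|$. An iteration uses at most five
evaluations on average.

The choice $\bW=\bI$, $\tau=nL$ bounds the hitting time studied in \cite{CX26},
under the same assumption on $f$ and without the factor $\chi$. The larger gain
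comes from the other choices. Suppose that $f(\bx)=\phi(\bA\bx)$, where $\bA$ is an
unknown invertible matrix and $\nabla\phi$ is $L_\phi$-Lipschitz. With
$\bW=\bA^\top\bA$, Inequality~\eqref{eq:main} gives
$\|\nabla\phi(\bA\bx_k)\|\le\epsilon$ after $\cO(nL_\phi V_0\epsilon^{-2})$
evaluations, plus a term in which $\bA$ appears only through the logarithms of its
singular values. Deducing the same accuracy from the Euclidean bounds above can
cost a factor $\|\bA\|^2\|\bA^{-1}\|^2$. To our knowledge, \eqref{eq:main} is the
first evaluation bound for general smooth nonconvex functions in which an unknown
linear change of variables has only an additive cost that is polynomial in $n$ and
polylogarithmic in the scaling.

Learning a metric is an old idea. Our update has the form of a rank-one covariance
update in an evolution strategy \cite{HO01,Wie14}. Randomized Hessian estimation
has been analyzed for convex quadratics and related convex functions
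\cite{LL11,SMG16,GK22}. When gradients are available, BFGS has global complexity
bounds on convex functions \cite{JJM24,Rod24}, including affine-invariant ones
\cite{JM25}. Multidimensional backtracking \cite{KPSH23} competes with the best
diagonal preconditioner on strongly convex functions. Online scaling \cite{GCYU24}
competes with a fixed preconditioner at a cost polynomial in its distance from the
initial one.

Our analysis borrows the trace and log-determinant potential of Byrd and Nocedal
\cite{BN89}, and the practice of adding a multiple of the squared radius to $f$
\cite{CMS18}. The occasional acceptance of a small increase in $f$ is in the spirit
of \cite{DS90,CBS24}. The main difficulty is that the BFGS argument uses convexity
to control the trace. We instead weight Gaussian samples by a convex decreasing
function of $f$, for which an upper bound on the curvature of $f$ suffices. These
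weights must be truncated. A two-round sampling test controls the truncation error
without losing a factor of $n$ in the leading term.

Two limitations should be noted. The results concern a modified method and do not
apply to RETRO as stated in \cite{CX26}. Also, the additive term is large, so the
gain occurs at high accuracy or under severe ill-conditioning. The lower bounds in
\cite{XY26,PTJ26} have the order of our leading term, but they hold in dimensions
where our additive term dominates, and we do not claim minimax optimality.

Section~\ref{sec:framework} describes the method. Section~\ref{sec:analysis}
proves the complexity and convergence results. Section~\ref{sec:ill} compares the
method with RETRO on ill-conditioned problems, and Section~\ref{sec:conclusion}
concludes.

\subsection{Notation}
Vectors and matrices are set in boldface. The Euclidean norm is $\|\cdot\|$, and
$\|\bv\|_{\bW}^2:=\bv^\top\bW\bv$. For a symmetric matrix, $\lambda_i(\cdot)$
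denotes the eigenvalues and $\tr_+(\cdot)$ the sum of the positive ones. For
$a\in\R$, let $a_+:=\max\{a,0\}$ and $a_-:=\max\{-a,0\}$. The class
$\mathcal C^{1+}$ consists of the functions with Lipschitz gradient. Their
Hessians exist almost everywhere. The letter $C$ denotes an absolute constant that
may change from line to line, and $\tO(a)$ means $\cO(a\log^C(2+a))$.

\section{Ellipsoidal random-subspace framework}\label{sec:framework}
As in \cite{CX26}, the method maintains a point $\bx_k$, a size parameter
$\Delta_k$, and a shape matrix satisfying
\begin{equation}\label{eq:shape}
  \llo\bI\preceq\bS_k\preceq\lhi\bI .
\end{equation}
We keep metric-guided sampling, with one-dimensional subspaces, and eigenvalue
clipping. We change how steps are chosen and how $\Delta_k$ and $\bS_k$ are
updated. The bounds $\llo$ and $\lhi$ are inputs until
Subsection~\ref{subsec:free}, where they are removed.

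\subsection{Ellipsoidal geometry}
Trial points and their values are written in the coordinates of the current
ellipsoid:
\[
  X_k(\bu):=\bx_k+\frac{\Delta_k}{\sqrt n}\bS_k^{-1/2}\bu,\qquad
  F_k(\bu):=\frac{f(X_k(\bu))-f(\bx_k)}{\Delta_k^2}.
\]
If $\bu$ is standard Gaussian, then $\E\|X_k(\bu)-\bx_k\|_{\bS_k}^2=\Delta_k^2$.
The ellipsoid thus sets the scale of the trial steps, but it is not a hard
constraint. We measure curvature relative to a fixed shape as follows.

\begin{definition}
For $f\in\mathcal C^{1+}$ and $\bW\succ0$, let
\[
  \tau(\bW):=\operatorname*{ess\,sup}_{\bx\in\R^n}\,
  \tr_+\bigl(\bW^{-1/2}\nabla^2f(\bx)\bW^{-1/2}\bigr).
\]
\end{definition}

If $\nabla^2f\preceq\bH$ almost everywhere for some $\bH\succ0$, then
$\tau(\bW)\le\tr(\bW^{-1}\bH)$. In particular, $\tau(\bH)\le n$ and
$\tau(\bI)\le nL$.

\subsection{Algorithm}
Let $\chi:=\lhi/\llo$ and $\Lambda:=\log(4n\chi)$. Let $m\ge10$ be the smallest
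integer such that
\begin{equation}\label{eq:m}
  m\ge c_0\,n\Lambda\log^2m,
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Then $m=\tO(n\Lambda)$. The
remaining parameters are
\[
  \eta:=(16n\Lambda m)^{-2},\quad \nu:=10^{-3},\quad
  (T_1,h_1):=(1,m),\quad (T_2,h_2):=(m/20,m^2).
\]

Most iterations of Algorithm~\ref{alg:main} are \emph{search} iterations, which try
a short and a long step on a random line. A \emph{relaxed} iteration accepts the
short step unless it increases $f$ by $7\Delta_k^2$ or more. A \emph{shape}
iteration updates $\bS_k$. In every case, the size parameter expands if the ratio
$\rho_k$ exceeds $\nu$ and contracts if $\rho_k$ is below $\nu$. All random draws
are independent, and a best point is one with the least value of $f$.

\begin{algorithm}[ht]
\caption{Ellipsoidal search with a learned shape}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\bx_0$, $r>0$, $0<\llo\le\lhi$, and $\bS_0$ satisfying \eqref{eq:shape}.
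Set $\Delta_0:=\sqrt r/m$.
\FOR{$k=0,1,2,\ldots$}
  \STATE Choose the type: shape with probability $m^{-2}$, relaxed with
  probability $m^{-2}$, and search otherwise. Draw $t$ uniformly from $[1,2]$ and
  $\bz\sim\mathcal N(\bzero,\bI)$.
  \IF{the type is search}
    \STATE Let $\bx_{k+1}$ be the best of $\bx_k$, $X_k(\sqrt t\,\bz)$, and
    $X_k(\sqrt{T_2t}\,\bz)$. Set $\bS_{k+1}:=\bS_k$.
  \ELSIF{the type is relaxed}
    \STATE Set $\bx_{k+1}:=X_k(\sqrt t\,\bz)$ if $F_k(\sqrt t\,\bz)<7$, and
    $\bx_{k+1}:=\bx_k$ otherwise. Set $\bS_{k+1}:=\bS_k$.
  \ELSE
    \STATE Compute $\bS_{k+1}$ by Algorithm~\ref{alg:shape}. Let $\bx_{k+1}$ be
    the best of $\bx_k$ and the points evaluated there.
  \ENDIF
  \STATE Set
  \[
    \rho_k:=\min\Bigl\{\frac{f(\bx_k)-f(\bx_{k+1})}{\Delta_k^2},\,m^2\Bigr\},\qquad
    \Delta_{k+1}^2:=\Bigl(1+\frac{\rho_k-\nu}{m^2}\Bigr)\Delta_k^2 .
  \]
\ENDFOR
\end{algorithmic}
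\end{algorithm}

\begin{remark}
A search iteration may also include among its candidates any points $\bx$ with
$\|\bx-\bx_k\|_{\bS_k}\le\Delta_k$, such as the RETRO model step in a
$p$-dimensional subspace. The iteration bounds below and their proofs are
unaffected. They do not rely on such steps.
\end{remark}

\subsection{Ellipsoid update}
Let $t_0:=1/(2n\chi)$. A \emph{$(\by,T)$-probe} is a random point
$\by+\sqrt{Tt}\,\bz$, where $\bz\sim\mathcal N(\bzero,\bI)$ and $t$ has density
$1/(\Lambda t)$ on $[t_0,2]$. Probes are weighted using
\[
  w(t):=\min\{1,2-t\},\qquad
  \psi(a):=\begin{cases}
    3-a,&a\le-1,\\ (7-a)^2/16,&-1\le a\le7,\\ 0,&a\ge7.
  \end{cases}
\]
The function $\psi$ is convex and belongs to $\mathcal C^{1+}$. It satisfies
$-1\le\psi'\le0$, $\psi(0)=49/16$, $\psi(a)\le4+a_-$, and $\psi''=1/8$ on $(-1,7)$.

\begin{algorithm}[ht]
\caption{Shape update at iteration $k$}\label{alg:shape}
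\begin{algorithmic}[1]
\STATE Set $\by:=\bzero$, $\theta:=0$, and $\bz:=\bzero$.
\FOR{round $i=1,2$}
  \STATE Evaluate $F_k$ at $m^2$ independent $(\by,T_i)$-probes.
  \IF{$F_k\le-h_i$ at one of them}
    \STATE Replace $\by$ by the first such probe.
  \ELSE
    \STATE Draw one more probe $\by+\sqrt{T_it}\,\bz$, set
    \[
      \theta:=\eta\Lambda\frac m{h_i}\,w(t)\,
      \psi\bigl(\max\{F_k(\by+\sqrt{T_it}\,\bz),-h_i\}\bigr),
    \]
    and leave the loop.
  \ENDIF
\ENDFOR
\STATE Obtain $\bS_{k+1}$ by clipping to $[\llo,\lhi]$ the eigenvalues of
\[
  \widetilde\bS:=\Bigl(1+\theta-\frac\eta{2n}\Bigr)\,
  \bS_k^{1/2}(\bI+\theta\bz\bz^\top)^{-1}\bS_k^{1/2}.
\]
\end{algorithmic}
\end{algorithm}

The update rescales the ellipsoid and stretches it along the sampled direction, by
more when the sampled value is lower. The stretch is made in the coordinates of the
current ellipsoid, whereas RETRO uses the Euclidean projector onto the subspace.

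The $m^2$ preliminary probes test whether truncation at $-h_i$ is rare. If the
first test fails, we have found a point $\by$ far below the current value. Then
either long steps from $\bx_k$ also make progress, or $\by$ lies in a well and
probes centered at $\by$ give a useful update. If both tests fail, the decrease of
at least $m^2\Delta_k^2$ pays for the iteration.

A shape iteration uses at most $2m^2+1$ evaluations. Hence, given the past, every
iteration uses at most five evaluations in expectation. The expected number of
evaluations up to any stopping time $K$ is therefore at most $1+5\E[K]$.

\section{Convergence and complexity analysis}\label{sec:analysis}
We compare $\bS_k$ with a fixed matrix $\bW$ that the algorithm does not know. We
first show that a shape iteration moves $\bS_k$ toward $\bW$ on average, unless the
search steps already make progress or often reach small gradients. We then combine
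this with the size update to count iterations.

Let $\cF_{k-1}$ be the information available at the start of iteration $k$. We use
two assumptions.

\begin{assumption}\label{ass:f}
The function $f\in\mathcal C^{1+}$ has an $L$-Lipschitz gradient and satisfies
$f\ge\flow$.
\end{assumption}

\begin{assumption}\label{ass:W}
The matrix $\bW$ satisfies $\llo\bI\preceq\bW\preceq\lhi\bI$ and $\tau(\bW)\le n$.
\end{assumption}

The condition $\tau(\bW)\le n$ only fixes a scale, since
$\tau(a\bW)=\tau(\bW)/a$. Both assumptions are in force in
Subsections~\ref{subsec:shape} to~\ref{subsec:complexity}. Theorem~\ref{thm:free}
needs only the first.

\subsection{Shape iterations}\label{subsec:shape}
The first lemma shows that a lower bound on a second derivative survives
truncation, in the Gaussian average, up to an error that is small when truncation
is rare.

\begin{lemma}\label{lem:trunc}
Let $u:\R\to[0,\infty)$ have a locally Lipschitz derivative, with $u''\ge g$ almost
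everywhere. Suppose that $g$ is bounded and measurable and that $g\le\beta$, where
$\beta\ge0$. Then, for $c>0$ and $\zeta\sim\mathcal N(0,1)$,
\[
  \E\bigl[\min\{u(\zeta),c\}(\zeta^2-1)\bigr]\ge\E[g(\zeta)]
  -C(c+\beta)\,\E\bigl[(1+\zeta^4)\one_{\{u(\zeta)\ge c\}}\bigr].
\]
\end{lemma}

\begin{proof}
Let $\zeta_1,\zeta_2,\zeta_3$ be independent copies of $\zeta$, and let
$D:=\prod_{i<j}(\zeta_j-\zeta_i)$. For a function $v$, write $[v]$ for its second
divided difference at these three points. Andr\'eief's identity (see \cite{For19}),
which follows by expanding the determinants, states that
\[
  \E\bigl[\det(a_i(\zeta_j))\det(\tilde a_i(\zeta_j))\bigr]
  =3!\,\det\bigl(\E[a_i(\zeta)\tilde a_j(\zeta)]\bigr)
\]
for square-integrable functions $a_i,\tilde a_i$, $i=1,2,3$. For the triples
$(1,\zeta,v(\zeta))$ and $(1,\zeta,\zeta^2-1)$, the determinants on the left are
$D\,[v]$ and $D$, and the matrix on the right is triangular. Hence
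\begin{equation}\label{eq:andreief}
  \E[v(\zeta)(\zeta^2-1)]=\tfrac16\E\bigl[D^2\,[v]\bigr].
\end{equation}

Let $G$ be a second antiderivative of $g$. It has at most quadratic growth, and
integrating by parts twice gives $\E[G(\zeta)(\zeta^2-1)]=\E[g(\zeta)]$. We apply
Equation~\eqref{eq:andreief} to $v:=\min\{u,c\}-G$. If $u(\zeta_j)<c$ for all $j$,
then $[v]=[u-G]\ge0$, because $u-G$ is convex. In all cases $[G]\le\beta/2$, and
expanding the determinant $D\,[\min\{u,c\}]$ gives
\[
  D^2\,[v]\ge-c\,|D|\sum_{i<j}|\zeta_i-\zeta_j|-\frac\beta2D^2 .
\]
Given any one of the $\zeta_j$, the conditional expectation of the right-hand side
is at least $-C(c+\beta)(1+\zeta_j^4)$. Summing over the three events
$\{u(\zeta_j)\ge c\}$ proves the claim.
\end{proof}

For the rest of this subsection, we fix $k$, condition on $\cF_{k-1}$, and write
\[
  F:=F_k,\quad \bB:=\bS_k^{1/2}\bW^{-1}\bS_k^{1/2},\quad b:=\tr\bB,\quad
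  \xi(\bz):=(\|\bz\|^2-n)-(\bz^\top\bB\bz-b).
\]
The matrix $\bB\nabla^2F(\bu)$ is similar to $\bW^{-1}\nabla^2f(X_k(\bu))/n$.
Assumption~\ref{ass:W} also implies $\nabla^2f\preceq n\bW\preceq n\chi\bS_k$.
Therefore, almost everywhere,
\begin{equation}\label{eq:curv}
  \tr_+(\bB^{1/2}\nabla^2F\,\bB^{1/2})\le1\qquad\text{and}\qquad
  \nabla^2F\preceq\chi\bI .
\end{equation}
Moreover,
$\|\nabla F(\bu)\|_{\bB}^2=\|\nabla f(X_k(\bu))\|_{\bW^{-1}}^2/(n\Delta_k^2)$.
Define
\[
  \cG:=\{\bu:-1<F(\bu)<7,\ \|\nabla F(\bu)\|_{\bB}^2>100\}.
\]
The next lemma bounds the first-order effect of one probe.

\begin{lemma}\label{lem:probe}
Let $\by\in\R^n$, $h\ge3$, and $0<T\le h$. Set $\omega:=\psi(\max\{F,-h\})$ and
$\bu_t:=\by+\sqrt{Tt}\,\bz$, where $\bz\sim\mathcal N(\bzero,\bI)$. Let $P$ be the
probability that a $(\by,T)$-probe satisfies $F\le-h$. Then
\[
  \int_{t_0}^2\frac{w(t)}t\,\E[\omega(\bu_t)\xi(\bz)]\,\mathrm dt
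  \le R(\by,T,h)+Ch\Lambda(n+b)\bigl(P\log^2m+m^{-2}\bigr),
\]
where
\[
  R(\by,T,h):=2T-\min\{h,2\psi(F(\by))\}
  +\int_1^2\E\Bigl[2\omega(\bu_t)-\tfrac{25}2T(2-t)\one_{\cG}(\bu_t)\Bigr]\mathrm dt .
\]
\end{lemma}

\begin{proof}
We treat the two parts of $\xi$ separately. Let $J(t):=\E[\omega(\bu_t)]$.
Differentiating the Gaussian density gives
$2tJ'(t)=\E[\omega(\bu_t)(\|\bz\|^2-n)]$. Integration by parts then yields
\begin{equation}\label{eq:radial}
  \int_{t_0}^2\frac{w(t)}t\,\E[\omega(\bu_t)(\|\bz\|^2-n)]\,\mathrm dt
  =2\int_1^2J(t)\,\mathrm dt-2J(t_0).
\end{equation}
Let $\bu^\pm:=\by\pm\sqrt{Tt_0}\,\bz$. By \eqref{eq:curv}, we have
$F(\bu^+)+F(\bu^-)\le2F(\by)+\chi Tt_0\|\bz\|^2$. Since $\psi$ is convex,
nonincreasing, and $1$-Lipschitz,
\[
  \omega(\bu^+)+\omega(\bu^-)\ge\min\{h,\psi(F(\bu^+))+\psi(F(\bu^-))\}
  \ge\min\{h,2\psi(F(\by))\}-\chi Tt_0\|\bz\|^2 .
\]
Taking expectations gives
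\begin{equation}\label{eq:small}
  2J(t_0)\ge\min\{h,2\psi(F(\by))\}-T/2 .
\end{equation}

For the second part, let $\bv_1,\ldots,\bv_n$ be orthonormal eigenvectors of $\bB$
with eigenvalues $b_1,\ldots,b_n$. Write $\zeta_i:=\bv_i^\top\bz$, and let
$\partial_i$ denote differentiation along $\bv_i$. Define
\[
  \gamma_i:=\frac{25}2\,\frac{b_i(\partial_iF)^2}{\|\nabla F\|_{\bB}^2}
  \ \text{ on }\cG,\qquad \gamma_i:=0\ \text{ elsewhere}.
\]
Then $\sum_i\gamma_i=\frac{25}2\one_{\cG}$, and on $\cG$ we have
$\gamma_i\le b_i\psi''(F)(\partial_iF)^2$.

Fix $t$ and regard $u:=b_i\psi(F(\bu_t))$ as a function of $\zeta_i$. For almost all
values of the other coordinates, it satisfies, almost everywhere,
\[
  u''=Tt\,b_i\bigl(\psi''(F)(\partial_iF)^2+\psi'(F)\partial_i^2F\bigr)
  \ge g_i:=Tt\bigl(\gamma_i-b_i(\partial_i^2F)_+\bigr).
\]
The function $g_i$ is bounded, and $g_i\le25T\le25h$. The numbers
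$b_i\partial_i^2F$ are the diagonal entries of $\bB^{1/2}\nabla^2F\,\bB^{1/2}$ in an
orthonormal basis. Their positive parts therefore sum to at most one, by
\eqref{eq:curv}.

We apply Lemma~\ref{lem:trunc} with $c=b_i(h+3)$. For this choice,
$\min\{u,c\}=b_i\omega$, and $u\ge c$ exactly when $F\le-h$. Averaging over the
other coordinates and summing over $i$, we obtain
\begin{align*}
  -\E[\omega(\bu_t)(\bz^\top\bB\bz-b)]
  &\le Tt\bigl(1-\tfrac{25}2\Prob(\bu_t\in\cG)\bigr)\\
  &\quad+Ch\sum_{i=1}^n(1+b_i)\,\E\bigl[(1+\zeta_i^4)\one_{\{F(\bu_t)\le-h\}}\bigr].
\end{align*}
Split each of the last expectations according to whether $\zeta_i^2\le8\log m$.
Since $\Prob(\zeta_i^2>8\log m)\le2m^{-4}$, the Cauchy--Schwarz inequality bounds
it by $C(\Prob(F(\bu_t)\le-h)\log^2m+m^{-2})$.

Now multiply by $w(t)/t$ and integrate over $[t_0,2]$. We have $\int w\le3/2$,
$w\le1$, and $\int\Prob(F(\bu_t)\le-h)\,\mathrm dt/t=\Lambda P$. We discard the
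nonpositive term involving $\cG$ for $t<1$. Adding Equation~\eqref{eq:radial} and
using Inequality~\eqref{eq:small} completes the proof.
\end{proof}

We measure the distance from $\bS$ to $\bW$ by the potential of \cite{BN89},
\[
  \Psi(\bS):=\tr(\bW^{-1}\bS)-\log\det(\bW^{-1}\bS)-n\ge0 .
\]
Its expected change is controlled by three $\cF_{k-1}$-measurable quantities:
\begin{itemize}
\item $\delta_k$: the expectation of $\rho_k$, given that iteration $k$ is a search
iteration.
\item $q_k$: the probability that both rounds of Algorithm~\ref{alg:shape} replace
$\by$, given that iteration $k$ is a shape iteration.
\item $\sigma_k$: the probability that $\bu=\sqrt t\,\bz$, with $t$ uniform on
$[1,2]$ and $\bz\sim\mathcal N(\bzero,\bI)$, satisfies
\begin{equation}\label{eq:sigma}
  -1<F_k(\bu)<7\qquad\text{and}\qquad
  \|\nabla f(X_k(\bu))\|_{\bW^{-1}}^2\le100n\Delta_k^2 .
\end{equation}
\end{itemize}

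\begin{lemma}\label{lem:shape}
Given $\cF_{k-1}$ and that iteration $k$ is a shape iteration,
\[
  \E[\Psi(\bS_{k+1})-\Psi(\bS_k)]
  \le\eta\Bigl(-\frac38\Bigl(2+\frac bn\Bigr)+\frac32q_k+11\delta_k+8\sigma_k\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Expansion of the potential.}
Let $(\tilde\lambda_i,\tilde\bv_i)$ be orthonormal eigenpairs of $\widetilde\bS$,
and let $c_i:=\tilde\bv_i^\top\bW^{-1}\tilde\bv_i$. Up to a constant,
$\Psi(\widetilde\bS)=\sum_i(c_i\tilde\lambda_i-\log\tilde\lambda_i)$. Each term is
convex in $\tilde\lambda_i$ and is minimized at $1/c_i\in[\llo,\lhi]$. Hence
clipping does not increase $\Psi$.

Put $\alpha:=\eta/(2n)$ and $\bar\theta:=2\eta\Lambda m$, so that
$\alpha,\theta\in[0,\bar\theta]$. The Sherman--Morrison formula gives
\begin{align*}
  \tr(\bW^{-1}\widetilde\bS)
  &=(1+\theta-\alpha)\Bigl(b-\frac{\theta\,\bz^\top\bB\bz}{1+\theta\|\bz\|^2}\Bigr)\\
  &\le b-\alpha b-\theta(\bz^\top\bB\bz-b)
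   +\bar\theta^2(1+\|\bz\|^2)\,\bz^\top\bB\bz ,
\end{align*}
where we used
$(1+\theta-\alpha)/(1+\theta\|\bz\|^2)\ge1-\alpha-\theta\|\bz\|^2$. Also,
\[
  \log\frac{\det\bS_k}{\det\widetilde\bS}
  =\log(1+\theta\|\bz\|^2)-n\log(1+\theta-\alpha)
  \le\theta(\|\bz\|^2-n)+n\alpha+n\bar\theta^2 .
\]
The terms containing $\bar\theta^2$ have total expectation at most
\[
  \bar\theta^2((n+3)b+n)\le4n^2\bar\theta^2(1+b/n)=\tfrac{\eta}{16}(1+b/n).
\]
Therefore
\begin{equation}\label{eq:expand}
  \frac1\eta\E[\Psi(\bS_{k+1})-\Psi(\bS_k)]
  \le\frac12\Bigl(1-\frac bn\Bigr)+\frac1{16}\Bigl(1+\frac bn\Bigr)
  +\frac1\eta\E[\theta\xi(\bz)].
\end{equation}

\emph{The truncation error.}
Let $\mathcal E_i$ be the event that $\theta$ is assigned in round $i$. These two
events are disjoint, and their probabilities sum to $1-q_k$. Let $\by_i$ be the
center of round $i$, if that round is reached. Given that it is reached with center
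$\by_i$, the event $\mathcal E_i$ has probability $(1-P)^{m^2}$, with $P$ as in
Lemma~\ref{lem:probe} for $(\by_i,T_i,h_i)$. The final probe is drawn
independently, and $P(1-P)^{m^2}\le m^{-2}$. Lemma~\ref{lem:probe} thus gives
\begin{equation}\label{eq:rounds}
  \frac1\eta\E[\theta\xi(\bz)]
  \le\sum_{i=1}^2\E\Bigl[\one_{\mathcal E_i}\frac m{h_i}R(\by_i,T_i,h_i)\Bigr]
  +\frac{Cn\Lambda\log^2m}{m}\Bigl(1+\frac bn\Bigr).
\end{equation}
This constant $C$ does not depend on $c_0$. By \eqref{eq:m}, the last term is at
most $\frac1{16}(1+b/n)$ when $c_0$ is large.

To bound the sum, let $d:=\min\{F_-,m^2\}$. The definition of a search iteration
gives
\begin{equation}\label{eq:delta}
  \int_1^2\E[d(\sqrt{T_it}\,\bz)]\,\mathrm dt\le\delta_k,\qquad i=1,2.
\end{equation}

\emph{Round one.}
Here $\by_1=\bzero$, so the first two terms of $R$ sum to $2-49/8=-33/8$. We split
the integral in $R$ into four regions.
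\begin{itemize}
\item Where $F\ge7$, the integrand vanishes.
\item Where $F\le-1$, we have $2\omega\le8d$. This region contributes at most
$8\delta_k$.
\item Where $-1<F<7$ outside $\cG$, we have $2\omega\le8$. This region contributes
at most $8\sigma_k$.
\item The set $\cG$ contributes at most
$\int_1^2(8-\frac{25}2(2-t))_+\,\mathrm dt=64/25$.
\end{itemize}
Since $-33/8+64/25<-3/2$,
\begin{equation}\label{eq:round1}
  \frac m{h_1}R(\by_1,T_1,h_1)\le-\frac32+8\delta_k+8\sigma_k .
\end{equation}

\emph{Round two.}
Here $F(\by_2)\le-m$, so $\min\{h_2,2\psi(F(\by_2))\}\ge2m$. Since
$\omega\le4+d$,
\[
  \frac m{h_2}R(\by_2,T_2,h_2)\le\frac1{10}-2+\frac8m
  +\frac2m\int_1^2\E[d(\by_2+\sqrt{T_2t}\,\bz)]\,\mathrm dt ,
\]
where the expectation is over $\bz$ only. The last term is always at most $2m$.

Suppose that $\|\by_2\|^2\le T_2$. The likelihood ratio of
$\mathcal N(\by_2,T_2t\bI)$ to $\mathcal N(\bzero,T_2t\bI)$ has second moment
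$\exp(\|\by_2\|^2/(T_2t))\le e$ under the latter distribution. By the
Cauchy--Schwarz inequality, $d^2\le m^2d$, and \eqref{eq:delta}, the last term is
then at most $2\sqrt{e\delta_k}\le\frac14+11\delta_k$. For $m\ge54$, we conclude
that
\begin{equation}\label{eq:round2}
  \frac m{h_2}R(\by_2,T_2,h_2)\le-\frac32+11\delta_k
  +2m\,\one_{\{\|\by_2\|^2>T_2\}} .
\end{equation}
The point $\by_2$ is one of $m^2$ probes of the form $\sqrt t\,\bz$ with $t\le2$,
and $\E[e^{\|\bz\|^2/4}]=2^{n/2}$. Hence the last term of \eqref{eq:round2}
contributes at most $2m^32^{n/2}e^{-m/160}$ to \eqref{eq:rounds}. By \eqref{eq:m},
this is at most $1/8$ when $c_0$ is large.

Combining \eqref{eq:rounds}, \eqref{eq:round1}, and \eqref{eq:round2}, we bound the
right-hand side of \eqref{eq:expand} by
\[
  \frac12\Bigl(1-\frac bn\Bigr)+\frac18\Bigl(1+\frac bn\Bigr)+\frac18
  -\frac32(1-q_k)+11\delta_k+8\sigma_k ,
\]
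which is the claimed bound.
\end{proof}

\subsection{Counting iterations}
Let $V_k:=f(\bx_k)-\flow+m^2\Delta_k^2$. This agrees with the definition of $V_0$
in the introduction. The first lemma limits the number of iterations with a large
size parameter.

\begin{lemma}\label{lem:V}
On every run, $V_{k+1}\le V_k-\nu\Delta_k^2$ for all $k$. Consequently,
$m^2\Delta_k^2\le V_0$ and $\sum_k\Delta_k^2\le V_0/\nu$.
\end{lemma}

\begin{proof}
We have $V_{k+1}-V_k=f(\bx_{k+1})-f(\bx_k)+(\rho_k-\nu)\Delta_k^2$ and
$\rho_k\Delta_k^2\le f(\bx_k)-f(\bx_{k+1})$. The consequences follow from
$V_k\ge m^2\Delta_k^2$.
\end{proof}

Progress may increase $\Psi$, but it also increases $\Delta_k$. The following
potential balances these effects:
\[
  Z_k:=\frac{m^2}\eta\,\Phi_k+24m^2\log\frac{V_0}{m^2\Delta_k^2},\qquad
  \Phi_k:=n\Lambda\log\Bigl(1+\frac{\Psi(\bS_k)}{n\Lambda}\Bigr).
\]
The eigenvalues of $\bW^{-1}\bS_k$ lie in $[1/\chi,\chi]$. Thus
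$\Psi(\bS_k)\le b+n\Lambda$ with $b\le n\chi$, and so
$0\le\Phi_k\le n\Lambda\log(2+\chi)\le n\Lambda^2$. It follows that $Z_k\ge0$ and
\begin{equation}\label{eq:Gamma}
  Z_0\le\Gamma+24m^2\log\frac{V_0}r,\qquad\text{where }
  \Gamma:=\frac{m^2n\Lambda^2}\eta=256n^3\Lambda^4m^4=\tO(n^7\Lambda^8).
\end{equation}

\begin{lemma}\label{lem:drift}
For every $k$, we have $\E[Z_{k+1}-Z_k\mid\cF_{k-1}]\le-\frac14+8\sigma_k$.
\end{lemma}

\begin{proof}
All expectations are conditional on $\cF_{k-1}$. By concavity,
\[
  \Phi_{k+1}-\Phi_k\le\frac{n\Lambda}{n\Lambda+\Psi(\bS_k)}
  \bigl(\Psi(\bS_{k+1})-\Psi(\bS_k)\bigr).
\]
The first factor lies between $(2+b/n)^{-1}$ and $1$. Only shape iterations change
$\bS_k$, and they have probability $m^{-2}$. Lemma~\ref{lem:shape} therefore gives
\[
  \frac{m^2}\eta\E[\Phi_{k+1}-\Phi_k]\le-\frac38+\frac32q_k+11\delta_k+8\sigma_k .
\]
If both rounds of a shape iteration replace $\by$, then $\rho_k=m^2$. Hence
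$\E[(\rho_k)_+]\ge(1-2m^{-2})\delta_k+q_k$, and so
$\frac32q_k+11\delta_k\le12\E[(\rho_k)_+]$.

Next, $\log(1+a)\ge a_+/2-2a_-$ for $a\in[-1/2,1]$. Taking $a=(\rho_k-\nu)/m^2$
yields
\[
  -24m^2\log\frac{\Delta_{k+1}^2}{\Delta_k^2}\le-12(\rho_k)_++48(\rho_k)_-+60\nu .
\]
The ratio $\rho_k$ can be negative only on relaxed iterations, where it exceeds
$-7$. Thus $\E[(\rho_k)_-]\le7m^{-2}$. Adding the two estimates and using
$336m^{-2}+60\nu\le1/8$, which holds for $m\ge72$, proves the lemma.
\end{proof}

\subsection{Complexity and almost-sure convergence}\label{subsec:complexity}
Since $Z_k\ge0$, Lemma~\ref{lem:drift} forces $\sigma_k$ to be bounded away from
zero on average. By Lemma~\ref{lem:V}, $\Delta_k$ is small on most iterations. The
short trial step therefore often reaches a small gradient, and relaxed iterations
turn such trial points into iterates.

\begin{theorem}\label{thm:main}
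Suppose that Assumption~\ref{ass:f} holds and that Algorithm~\ref{alg:main} is run.
For any $\bW$ satisfying Assumption~\ref{ass:W} and any $\epsilon>0$, let
\[
  N_\epsilon:=\frac{6400}\nu\,\frac{nV_0}{\epsilon^2}+8\Gamma+192m^2\log\frac{V_0}r .
\]
Then $\E[K_\epsilon(\bW)]\le N_\epsilon$, and for every integer $N\ge N_\epsilon$,
\[
  \Prob(K_\epsilon(\bW)>N)\le\exp\Bigl(-\frac N{512\,\Gamma^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Write $K:=K_\epsilon(\bW)$. We may assume that $K\ge1$. Let $I_k$ be the indicator
of $\{100n\Delta_k^2>\epsilon^2\}$. By Lemma~\ref{lem:V},
\[
  \sum_kI_k\le M:=\frac{100nV_0}{\nu\epsilon^2}.
\]
Suppose that $k<K$ and $I_k=0$. If iteration $k$ is relaxed and its trial step
satisfies \eqref{eq:sigma}, then the step is accepted and $K=k+1$. Hence, on
$\{k<K\}$,
\[
  \sigma_k\le I_k+m^2\,\Prob(K=k+1\mid\cF_{k-1}).
\]
Write $k\wedge K:=\min\{k,K\}$. By Lemma~\ref{lem:drift},
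\[
  Y_k:=Z_{k\wedge K}+\frac{k\wedge K}4-8\sum_{j<k\wedge K}I_j-8m^2\one_{\{K\le k\}}
\]
is a supermartingale with $Y_0=Z_0$. Thus $\E[k\wedge K]\le4Z_0+32M+32m^2$. By
\eqref{eq:Gamma}, this is at most $N_\epsilon$. Letting $k\to\infty$ proves the
first claim.

The increments of $Y_k$ are at most $\Gamma+24m^2\log2+9+8m^2\le2\Gamma$ in
absolute value. Let $N\ge N_\epsilon$, so that $N\ge64M+8Z_0$. On $\{K>N\}$,
\[
  Y_N-Y_0\ge N/4-8M-Z_0\ge N/8 .
\]
The Azuma--Hoeffding inequality bounds the probability of this event by
$\exp(-(N/8)^2/(8N\Gamma^2))$, which is the second claim.
\end{proof}

The ratio $\chi$ does not appear in the term of order $\epsilon^{-2}$, and it
enters the other terms only through $\log\chi$. We next show that the whole
gradient sequence converges. As in \cite{BSV14}, the passage from a liminf to a
limit rests on controlling the lengths of the steps taken while the gradient is
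large.

\begin{theorem}\label{thm:lim}
Suppose that Assumption~\ref{ass:f} holds and that some $\bW$ satisfies
Assumption~\ref{ass:W}. Then the iterates of Algorithm~\ref{alg:main} satisfy
\[
  \Prob\Bigl(\lim_{k\to\infty}\|\nabla f(\bx_k)\|=0\Bigr)=1 .
\]
\end{theorem}

\begin{proof}
Let $a_k:=\|\nabla f(\bx_k)\|$ and $\bs_k:=\bx_{k+1}-\bx_k$.
Theorem~\ref{thm:main} applies conditionally from any iteration $j$, with
$r=m^2\Delta_j^2$. Applying it for all $j$ and all rational $\epsilon>0$ gives
$\liminf_ka_k=0$ almost surely.

Below, $c_1$ and $c_2$ are positive constants independent of $k$. Every step has
the form $\Delta_k\bS_k^{-1/2}\bu/\sqrt n$, where $\|\bu\|$ is at most a constant
times the sum of the norms of $2m^2+1$ standard Gaussian vectors. Hence
$\E[\|\bs_k\|^2\mid\cF_{k-1}]\le c_2\Delta_k^2$.

A search iteration with short trial step $\bs$ decreases $f$ by at least
$(-\nabla f(\bx_k)^\top\bs)_+-\frac L2\|\bs\|^2$. Using \eqref{eq:shape}, we get
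\[
  c_1\Delta_ka_k\le\E[(f(\bx_k)-f(\bx_{k+1}))_+\mid\cF_{k-1}]+c_2\Delta_k^2 .
\]
Each increase in $f$ is at most $7\Delta_k^2$, so Lemma~\ref{lem:V} gives
$\sum_k(f(\bx_k)-f(\bx_{k+1}))_+\le V_0+7V_0/\nu$. Therefore
$\E[\sum_k\Delta_ka_k]<\infty$. It follows that $\sum_ka_k\|\bs_k\|$ and
$\sum_k\|\bs_k\|^2$ are almost surely finite. Since
\[
  |a_{k+1}^2-a_k^2|\le2La_k\|\bs_k\|+L^2\|\bs_k\|^2,
\]
the sequence $a_k$ converges almost surely, and its limit must be zero.
\end{proof}

\subsection{Removing the eigenvalue bounds}\label{subsec:free}
A wide interval $[\llo,\lhi]$ costs only logarithmic factors, so we can enlarge it
during the run. The \emph{restarted method} proceeds in epochs $j=1,2,\ldots$.
Epoch $j$ runs Algorithm~\ref{alg:main} from the best iterate found so far, with the
given $r$ and with
\[
  \lhi=1/\llo=\exp(2^j),\qquad\bS_0=\bI .
\]
It lasts $N_j:=2^j\lceil\Gamma_j\rceil$ iterations, where $\Gamma_j$ is the value of
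$\Gamma$ for these bounds. Iterations are numbered consecutively across epochs. The
only inputs are $\bx_0$ and $r$.

\begin{theorem}\label{thm:free}
Suppose that Assumption~\ref{ass:f} holds and that the restarted method is run. For
every $\bW\succ0$, every positive $\tau\ge\tau(\bW)$, and every $\epsilon>0$,
\[
  \E[K_\epsilon(\bW)]\le C\,\frac{\tau V_0}{\epsilon^2}
  +C\log^2\frac{V_0}r+\tO(n^7\ell^9),
\]
where $V_0=f(\bx_0)-\flow+r$ and $\ell=\log(4n)+\max_i|\log\lambda_i(\tau\bW/n)|$.
All constants are absolute. The expected number of function evaluations satisfies a
bound of the same form.
\end{theorem}

\begin{proof}
Let $\bW':=\tau\bW/n$ and $\epsilon':=\epsilon\sqrt{n/\tau}$. Then
$\tau(\bW')\le n$ and $K_\epsilon(\bW)=K_{\epsilon'}(\bW')$. Let $j_1$ be the first
$j\ge1$ with $2^j\ge\ell$. Assumption~\ref{ass:W} holds for $\bW'$ in every epoch
$j\ge j_1$, and $N_{j_1}=\tO(n^7\ell^9)$.

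Say that an epoch fails if none of its iterates has
$\|\nabla f\|_{\bW^{-1}}\le\epsilon$. Every epoch starts at a value no larger than
$f(\bx_0)$. Moreover, $192m^2\log(V_0/r)\le\Gamma+96\log^2(V_0/r)$. By
Theorem~\ref{thm:main} and Markov's inequality, epoch $j\ge j_1$ fails, given the
past, with probability at most
\[
  \frac{a+9\Gamma_j}{N_j},\qquad\text{where }
  a:=\frac{6400}\nu\,\frac{\tau V_0}{\epsilon^2}+96\log^2\frac{V_0}r .
\]
From one epoch to the next, $\Lambda$ increases and at most doubles. Hence
$2\le N_{j+1}/N_j\le C$.

Let $j_0$ be the first $j\ge j_1$ with $N_j\ge a$. Then
$N_{j_0}\le\max\{N_{j_1},Ca\}$, and epoch $j_0+i$ fails with conditional
probability at most $10\cdot2^{-i}$. Therefore
\[
  \E[K_\epsilon(\bW)]\le2N_{j_0}
  +N_{j_0}\sum_{i\ge1}C^i\prod_{l=0}^{i-1}(10\cdot2^{-l}).
\]
The series converges to an absolute constant, which proves the bound. The claim on
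evaluations follows from the count at the end of Section~\ref{sec:framework}.
\end{proof}

\section{Ill-conditioned problems}\label{sec:ill}
Learning the shape also helps when accuracy is measured in the Euclidean norm. We
show this through a linear rate for Algorithm~\ref{alg:main} and a lower bound for
RETRO.

\subsection{A linear rate}
The following Polyak--{\L}ojasiewicz condition allows nonconvex functions. Its
constant $\mu$ is unchanged when $f$ and $\bW$ undergo the same linear change of
variables.

\begin{corollary}\label{cor:PL}
Suppose that Assumptions~\ref{ass:f} and~\ref{ass:W} hold with $\flow=\inf f$, and
that for some $\mu>0$,
\[
  \|\nabla f(\bx)\|_{\bW^{-1}}^2\ge2\mu(f(\bx)-\flow)\qquad\text{for all }\bx.
\]
For $0<\epsilon<V_0$, the expected number of iterations of Algorithm~\ref{alg:main}
until $f(\bx_k)-\flow\le\epsilon$ is at most
\[
  C\Bigl(\Bigl(\frac n\mu+m^2\Bigr)\log\frac{V_0}\epsilon
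  +\Gamma+m^2\log\frac{V_0}r\Bigr).
\]
\end{corollary}

\begin{proof}
Let $K:=\inf\{k:V_k\le\epsilon\}$ and $M:=50n/\mu+1+m^2$. If $\sigma_k>0$, then some
$\bu$ satisfies \eqref{eq:sigma}, and so
\[
  f(\bx_k)-\Delta_k^2-\flow<f(X_k(\bu))-\flow\le50n\Delta_k^2/\mu .
\]
Thus $V_k\le M\Delta_k^2$, and Lemma~\ref{lem:V} gives $V_{k+1}\le e^{-\nu/M}V_k$.
Since $V_k$ is nonincreasing, at most $1+(M/\nu)\log(V_0/\epsilon)$ indices $k<K$
have $\sigma_k>0$. Lemma~\ref{lem:drift} and $Z_k\ge0$ give
$\E[K]\le4Z_0+32\E[\sum_{k<K}\sigma_k]$. The result follows from \eqref{eq:Gamma}.
\end{proof}

\subsection{Comparison with RETRO}
For $\kappa\ge1$, consider
\begin{equation}\label{eq:example}
  f(\bx)=\frac12\Bigl(x_1^2+\kappa^2\sum_{i=2}^nx_i^2\Bigr),\qquad\bx_0=\be^1,
\end{equation}
where $\be^1$ is the first coordinate vector. Corollary~\ref{cor:PL} applies with
$\bW=\nabla^2f$, $\mu=1$, $\llo=1$, $\lhi=\kappa^2$, and $r=1$. Since
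$\|\nabla f\|^2\le2\kappa^2f$, Algorithm~\ref{alg:main} has
\[
  \E[K_{1/2}(\bI)]=\tO\bigl(n^7\log^8(4n\kappa)\bigr).
\]

RETRO never increases $f$. Its step lies in the column space of $\bU_k$ under Haar
sampling, and in that of $\bS_k^{-1/2}\bU_k$ under metric-guided sampling. Here
$\bU_k\in\R^{n\times p}$ is a uniformly distributed orthonormal frame, independent
of the past, and $\bS_k$ satisfies \eqref{eq:shape}. These are the only properties
used below.

\begin{proposition}\label{prop:lower}
Let $n\ge2p+2$. On Problem~\eqref{eq:example}, RETRO has
$\E[K_{1/2}(\bI)]\ge\kappa/6$ under Haar sampling, and
$\E[K_{1/2}(\bI)]\ge\kappa/(6\sqrt\chi)$ under metric-guided sampling.
\end{proposition}

\begin{proof}
Since $f(\bx_k)\le1/2$, the last $n-1$ coordinates of each step form a vector of
norm at most $2/\kappa$. Let $D_k$ be the distance from $\be^1$ to the sampled
subspace. If the step $\bs$ has first coordinate $s_1\ne0$, then
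$D_k\le\|\bs/s_1-\be^1\|\le2/(\kappa|s_1|)$. Hence $|s_1|\le2/(\kappa D_k)$.

Under Haar sampling, $D_k^2\sim\mathrm{Beta}((n-p)/2,p/2)$ given the past. Thus
\[
  \E[D_k^{-2}\mid\cF_{k-1}]=\frac{n-2}{n-p-2}\le2,
\]
and so $\E[|s_1|\mid\cF_{k-1}]\le3/\kappa$. Under metric-guided sampling,
\eqref{eq:shape} shows that $D_k$ is at least $\chi^{-1/2}$ times the distance from
the unit vector along $\bS_k^{1/2}\be^1$ to the column space of $\bU_k$. The bound
then becomes $3\sqrt\chi/\kappa$.

To reach $\|\nabla f\|\le1/2$, the first coordinate must move by at least $1/2$.
Summing the conditional bounds over $k<K_{1/2}(\bI)$ proves both claims.
\end{proof}

The cost of RETRO is therefore at least linear in $\kappa$ under Haar sampling, and
under metric-guided sampling with any fixed $\chi$. Proposition~\ref{prop:lower}
gives no information on metric-guided RETRO when $\chi$ is of order $\kappa^2$. In
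that case the upper bound of \cite{CX26} is itself at least of order $\kappa^2$.

\section{Conclusion}\label{sec:conclusion}
An ellipsoid updated from function values along random lines can compete with every
fixed ellipsoid on smooth nonconvex problems. In each ellipsoidal norm, the term of
order $\epsilon^{-2}$ in our bound matches the best bound known when the norm is
given, up to an absolute constant. Not knowing the norm costs an additive term that
is polynomial in the dimension and polylogarithmic in the scaling. We have not
optimized the constants or the exponent of $n$ in this term, and we have not tested
the method numerically. Reducing that exponent remains open, as does the question
of whether the original RETRO update admits a comparable guarantee.

\end{document}
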